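# A sharp lower bound on the frequency of decaying leaky modes in lossless planar periodic waveguides

Claude

*Autonomous unpublished manuscript*

**Abstract.** The waveguide eigenvalue problem asks for the Bloch solutions of the planar Helmholtz equation that decay away from a periodic waveguide. We determine how low the frequency of its leaky modes can be. The index of refraction is assumed to be real, positive, bounded, and constant on each side of a strip. We prove that all eigenvalues are purely imaginary up to the Bragg frequency, the bottom of the antiperiodic spectrum. A decaying leaky mode therefore requires a period larger than half the shortest wavelength, for every geometry, width and contrast. In the same frequency range, every mode that is not antiperiodic lies below the light line, is geometrically simple and is a forward wave. Rectangular gratings show that the half-wavelength bound is sharp for every pair of materials. The proof reduces a discretization of the problem to a tridiagonal pencil by star–triangle transformations.

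## 1. Introduction

Time-harmonic waves of frequency $\omega>0$ in a planar medium satisfy

$$\Delta v+\omega^2\eta(x,z)^2v=0,\qquad (x,z)\in\mathbb R^2. \tag{1.1}$$

Throughout, $\eta\in L^\infty(\mathbb R^2)$ is positive and 1-periodic in $z$. It equals a constant $\eta_-$ for $x<x_-$ and a constant $\eta_+$ for $x>x_+$. We write $\kappa=\omega\eta$, $\kappa_\pm=\omega\eta_\pm$ and $S=\mathbb R\times(0,1)$. The ansatz $v=e^{\gamma z}u$ gives the *waveguide eigenvalue problem*: find $\gamma\in\mathbb C$ and a nonzero $u\in H^1(S)$, periodic in $z$, such that

$$\Delta u+2\gamma u_z+(\gamma^2+\kappa^2)u=0. \tag{1.2}$$

Jarlebring, Mele and Runborg [8] turn (1.2) into a nonlinear eigenvalue problem by means of Dirichlet-to-Neumann (DtN) maps. They prove that the two problems are equivalent if $\operatorname{Re}\gamma\ne0$ and $\operatorname{Im}\gamma\notin2\pi\mathbb Z$. Their tensor infinite Arnoldi method then computes eigenvalues in

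$$\Omega=\{\gamma:\ \operatorname{Re}\gamma<0,\ -2\pi<\operatorname{Im}\gamma<0\}.$$

The corresponding modes are called leaky in [8] when $\operatorname{Re}\gamma$ is small, and complex in [1]. They decay as $|x|\to\infty$. Leaky modes that grow in $x$ are not solutions of (1.2), and our bound does not concern them.

We ask how far this approach reaches towards low frequencies, that is, for which $\omega$ there can be an eigenvalue in $\Omega$ at all. The answer involves the *Bragg frequency* $\omega_B$, defined by

$$\omega_B^2=\inf\left\{\frac{\int_S|\nabla v|^2}{\int_S\eta^2|v|^2}:\ 0\ne v\in H^1(S),\ v(x,1)=-v(x,0)\right\}. \tag{1.3}$$

Antiperiodic functions satisfy $\|v_z\|\ge\pi\|v\|$, so $\omega_B\ge\pi/\|\eta\|_\infty$. The paper contains two results.

* **A lower bound (Theorem 4.2).** If $\omega\le\omega_B$, every eigenvalue of (1.2) is purely imaginary. Hence an eigenvalue in $\Omega$ requires $\omega\|\eta\|_\infty>\pi$. For $\omega\le\omega_B$ we also exclude bound states in the continuum, multiple eigenfunctions and backward or stationary waves, provided $e^\gamma\ne-1$.
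* **Matching examples (section 5).** For any indices $0<\eta_1<\eta_2$ and any $\omega\in(\pi/\eta_2,\pi/\eta_1)$, some rectangular grating made of these two materials has an eigenvalue in $\Omega$. For a fixed waveguide, such eigenvalues appear immediately above $\omega_B$ if $\omega_B\eta_\pm<\pi$ and the minimizer in (1.3) is unique up to a factor.

Several earlier results are related. Abdrabou and Lu [1] compute bands of complex modes and classify their endpoints. Bound states in the continuum are constructed in [3, 12], and are excluded there under structural conditions on the medium, such as monotonicity of the index.

For the *lowest* eigenvalue of a self-adjoint problem on a domain with one hole, Helffer, M. and T. Hoffmann-Ostenhof and Owen [6] show that the antiperiodic condition gives the largest value. Helffer, T. Hoffmann-Ostenhof and Nadirashvili [7] prove that the lowest Floquet eigenvalue is simple and strictly monotone, assuming a reflection symmetry. Our results need no symmetry and concern all guided modes, of which a wide guide has arbitrarily many.

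The closest statement about complex multipliers that we know is due to Kenyon [11, Theorem 6.1]. For the Laplacian of a resistor network on an annulus, all multipliers are real and positive. This is a discrete analogue of the case $\omega=0$. For $\omega>0$ the operator is indefinite and has multipliers on the unit circle.

The combinatorial tools that we use are known. Star–triangle transformations of Schrödinger operators on graphs appear in [2]. Moving a diagonal edge across a grid is Truemper's device [14], and the final graph is essentially the bullseye of [4]. The observation made here is that positivity of the *antiperiodic* problem alone keeps every pivot of the reduction positive.

The harmonics of a periodic function $u$ are denoted $u_k(x)=\int_0^1u(x,z)e^{-2\pi ikz}\,dz$. The adjugate of a matrix $H$ is $\operatorname{adj}H$. By enlarging $[x_-,x_+]$ we may assume that $x_\pm$ are integers.

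## 2. Derivation of the discrete problems

### 2.1. DtN reformulation

We will need to shift $\kappa^2$ by constants. We therefore consider

$$\Delta u+2\gamma u_z+(\gamma^2+q)u=0, \tag{2.1}$$

where $q$ is real, bounded, 1-periodic in $z$, and equal to constants $q_\pm$ on the two sides of $[x_-,x_+]$. It may take negative values. Our hypothesis is

$$\int_S|\nabla v|^2\ge\int_Sq|v|^2\quad\text{for all antiperiodic }v\in H^1(S). \tag{B}$$

For $q=\kappa^2$ this says that $\omega\le\omega_B$. Testing (B) with $\chi(x)\cos\pi z$, where $\chi$ varies slowly and is supported on one side, gives $q_\pm\le\pi^2$.

Let $S_d=(x_--d,x_++d)\times(0,1)$. For finite $d$, we call the sides $x=x_\pm\pm d$ the walls. For $d\in\{1,2,\dots,\infty\}$ we study two problems for periodic weak solutions of (2.1) in $S_d$.

* **Problem $\mathrm I_d$**, posed for $\gamma\in\Omega$. The function $u$ lies in $H^1(S_d)$ and vanishes on the walls.
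* **Problem $\mathrm{II}_d$**, posed for $\gamma\in\Sigma:=\{|\operatorname{Im}\gamma|<\pi\}$. The function $u-u_0$ lies in $H^1(S_d)$ and vanishes on the walls, and $u_0(x)=0$ for $x>x_+$.

The wall conditions are void if $d=\infty$. In the second problem nothing is required of $u_0$ on the left. An eigenvalue is a $\gamma$ for which a nonzero solution exists.

By the analytic Fredholm theorem, the eigenvalues of a holomorphic family of Fredholm operators of index zero either form a discrete set or fill the connected parameter domain. A family without *isolated* eigenvalues is thus invertible everywhere or nowhere. This property passes to limits, by the following form of Hurwitz's theorem.

**Lemma 2.1 (Limits).** *Let $L_\nu$ and $L$ be holomorphic families of Fredholm operators of index zero on a domain in $\mathbb C$. Suppose $L_\nu\to L$ in norm, locally uniformly. If no $L_\nu$ has an isolated eigenvalue, then $L$ has none.*

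*Proof.* Suppose $\gamma_0$ is an isolated eigenvalue of $L$. On a small circle around $\gamma_0$ we have $\|L_\nu^{-1}\|\le C$ for large $\nu$. These $L_\nu$ are then invertible everywhere, and the maximum principle gives $\|L_\nu(\gamma_0)^{-1}\|\le C$. So $L(\gamma_0)$ is injective, a contradiction. ∎

With DtN maps, the problems for all $d$ can be posed on the fixed domain $S_0$. This leads to the next lemma, which is proved in Appendix A.

**Lemma 2.2 (Removal of the walls).** *Assume (B). The eigenvalues of each of the problems above form a discrete set or fill its parameter domain. If $\mathrm I_d$ has no isolated eigenvalue for any finite $d$, then $\mathrm I_\infty$ has none. The same holds for $\mathrm{II}_d$.*

### 2.2. Discretization

Fix $d<\infty$. We need a five-point scheme, so we use linear elements with mass lumping. Cover $S_d$ with squares of side $h=1/N$ and divide each by a diagonal. The interior nodes are $(l,j)$, with column index $1\le l\le n$ and height $z=jh$, $j\in\mathbb Z$. Let $\varphi_{l,j}$ be the hat functions, and set

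$$(Hv)_{l,j}=\Big(4-\int(q-h)\varphi_{l,j}\Big)v_{l,j}-v_{l-1,j}-v_{l+1,j}-v_{l,j-1}-v_{l,j+1}, \tag{2.2}$$

with $v_{0,j}=v_{n+1,j}=0$. The shift of $q$ by $h$ will absorb the lumping error.

On functions with $v_{l,j+N}=\mu v_{l,j}$, represented by their values for $0\le j<N$, the operator $H$ is a matrix $H(\mu)$. Let $f_l(\gamma)$ be the vector with entries $e^{\gamma j/N}$ in column $l$ and zeros elsewhere. Define

$$\Theta(\gamma)=f_n(-\gamma)^T\operatorname{adj}H(e^\gamma)\,f_1(\gamma). \tag{2.3}$$

The following lemma is proved in Appendix B.

**Lemma 2.3 (Passage to the continuum).** *Assume (B).*

(a) *$H(-1)$ is positive definite for all large $N$.*

(b) *If $\det H(e^\gamma)$ has no isolated zero in $\Omega$ for all large $N$, then $\mathrm I_d$ has no isolated eigenvalue.*

(c) *If $\Theta$ has no isolated zero in $\Sigma$ for all large $N$, then $\mathrm{II}_d$ has no isolated eigenvalue.*

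## 3. Reduction of the discrete problems

### 3.1. Structure preserved by elimination

A *periodic network* is a locally finite simple graph on which $\mathbb Z$ acts freely, with finitely many orbits of vertices. It carries invariant edge weights $t_{pr}>0$ and invariant vertex weights $a_p\in\mathbb R$. Its operator is

$$(Hv)_p=a_pv_p-\sum_{r\sim p}t_{pr}v_r .$$

As above, $H(\mu)$ is the matrix of $H$ on the functions that are multiplied by $\mu$ under the unit translation. We call the network *admissible* if the real symmetric matrix $H(-1)$ is positive definite. Every operation below is applied to all translates at once.

Let $c$ be a vertex that is not adjacent to any of its translates. The corresponding diagonal entry of $H(\mu)$ is $a_c$ for every $\mu$. In an admissible network it is therefore positive.

When $a_c>0$, we *eliminate* $c$ as follows. Delete $c$ and subtract $t_{cp}^2/a_c$ from $a_p$ for each neighbour $p$. For each pair of distinct neighbours $p,r$, add $t_{cp}t_{cr}/a_c$ to $t_{pr}$, creating the edge if necessary. Denote the new operator by $H'$.

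**Lemma 3.1 (Elimination).** *We have $\det H(\mu)=a_c\det H'(\mu)$, and the new network is admissible if and only if the old one is. If $H(\mu)v=f$ and $f_c=0$, then $H'(\mu)v=f$ on the remaining vertices, and*

$$v_c=a_c^{-1}\sum_{p\sim c}t_{cp}v_p. \tag{3.1}$$

*Proof.* The matrix $H'(\mu)$ is the Schur complement of the positive entry $a_c$ in $H(\mu)$. ∎

Conversely, a triangle $p,r,s$ whose translates are edge-disjoint can be *replaced by a star*. Delete its three edges and add a vertex $c'$ with $a_{c'}=1$. Join $c'$ to $p$ with weight $t_{c'p}=(t_{pr}t_{ps}/t_{rs})^{1/2}$ and add $t_{c'p}^2$ to $a_p$. Treat $r$ and $s$ in the same way. Eliminating $c'$ restores the original network, so Lemma 3.1 covers this operation too.

### 3.2. Derivation of the tridiagonal form

An *$n\times N$ grid* is a periodic network on $\{1,\dots,n\}\times\mathbb Z$ with the nearest-neighbour edges and the translation $j\mapsto j+N$. Its weights are otherwise arbitrary. The operator (2.2) is an example.

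**Lemma 3.2 (Reduction to one row).** *An admissible $n\times N$ grid with $n\ge2$ can be transformed into an admissible $n\times1$ grid by finitely many eliminations and replacements of triangles by stars, in such a way that:*

(a) *the vertex $(1,0)$ is never eliminated;*

(b) *a vertex of column $n$ is eliminated only when it has exactly two neighbours, and these are consecutive vertices of the new column $n$.*

*Proof.* It suffices to pass from period $N\ge2$ to period $N-1$.

*Removing a diagonal.* Suppose there is an extra edge from $(l-1,j+1)$ to $(l,j)$. Suppose also that columns $l,\dots,n$ still have period $N$, and that $c=(l,j+1)$ has exactly its grid edges. Replace the triangle

$$(l-1,j+1),\quad(l,j),\quad c$$

by a star with centre $c'$. Its three edges have different directions, so its translates are edge-disjoint. Since $N\ge2$, they do not contain the edge from $c$ to $(l,j+2)$.

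The neighbours of $c$ are now $c'$, $(l,j+2)$ and, if $l<n$, $(l+1,j+1)$. None of them is a translate of $c$. Eliminate $c$ and give its name to $c'$. The new vertex has exactly the grid edges of the old one.

If $l=n$, the diagonal has disappeared. If $l<n$, it has become the edge from $(l,j+2)$ to $(l+1,j+1)$. This is the initial situation with $(l,j)$ replaced by $(l+1,j+1)$. Indeed, the next corner $(l+1,j+2)$ is not a translate of $(l+1,j+1)$, so it has only its grid edges. Repeating the step removes the diagonal. A diagonal of the opposite slope is removed by the mirror image of this procedure.

*Removing a row.* Let $j=N-1$. We eliminate $(l,j)$ for $l=1,\dots,n$ in turn. When its turn comes, $(l,j)$ has the neighbours $(l,j\pm1)$ and, if $l<n$, $(l+1,j)$. Its elimination joins $(l,j-1)$ to $(l,j+1)$.

If $l<n$, the elimination also creates the two diagonals from $(l,j\pm1)$ to $(l+1,j)$. The corners $(l+1,j\pm1)$ are not translates of $(l+1,j)$, so they have exactly their grid edges. We can therefore remove first one diagonal and then the other. This eliminates only vertices in the columns beyond $l$, which still have period $N$. Afterwards $(l+1,j)$ has no neighbour to its left, and we continue.

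The result is an $n\times(N-1)$ grid, and it is admissible by Lemma 3.1. In column 1, only the vertices of the removed row were eliminated, which gives (a). In column $n$, both kinds of elimination are as described in (b). ∎

**Theorem 3.3 (Location of zeros).** *For an admissible $n\times N$ grid with $n,N\ge2$, the function $\det H(e^\gamma)$ has no zero in $\Omega$, and the function $\Theta$ in (2.3) has no isolated zero in $\Sigma$.*

*Proof.* *Step 1: the determinant.* The matrix of an $n\times1$ grid is $J-(\mu+\mu^{-1})D$. Here $D$ is diagonal and positive, and $J$ is real, symmetric and tridiagonal, with off-diagonal entries $-t_1,\dots,-t_{n-1}<0$. Lemmas 3.1 and 3.2 give

$$\det H(\mu)=C\det\big(J-(\mu+\mu^{-1})D\big),\qquad C>0,\quad J+2D>0. \tag{3.2}$$

Hence $\mu+\mu^{-1}$ is real and larger than $-2$ at every zero. For $\gamma\in\Omega$, the number $2\cosh\gamma$ is real only if $\operatorname{Im}\gamma=-\pi$, and then it is smaller than $-2$. This proves the first claim.

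*Step 2: a point source.* Let $e$ be the unit vector at $(1,0)$. We show that

$$f_n(-\gamma)^T\operatorname{adj}H(e^\gamma)\,e\ne0,\qquad\gamma\in\Sigma. \tag{3.3}$$

Let $(g_j)_{j\in\mathbb Z}$ be the values of $\operatorname{adj}H(\mu)\,e$ in column $n$. Assume for the moment that $H(\mu)$ is invertible. By Lemmas 3.1 and 3.2(a), we can follow the solution $H(\mu)^{-1}e$ through the reduction. In the final grid, its values in column $n$ are

$$\mu^j\,t_1\cdots t_{n-1}\big/\det\big(J-(\mu+\mu^{-1})D\big).$$

Multiplied by $\det H(\mu)$, they become $C'\mu^j$ with a constant $C'>0$.

Now undo the reduction. By (3.1) and Lemma 3.2(b), the sequence $(g_j)$ arises from $(C'\mu^j)$ by finitely many periodic operations of two kinds:

* inserting a positive combination of two consecutive entries between them;
* deleting an entry.

The coefficients do not depend on $\mu$. By continuity, this description holds for every $\mu\ne0$.

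Let $\mu=e^\gamma$ and $\alpha=\operatorname{Im}\gamma$. By conjugation we may assume $0\le\alpha<\pi$. The entries $C'\mu^j$ are nonzero, and their arguments can be chosen nondecreasing with increment $\alpha$ per period. Both operations preserve this property, because consecutive arguments differ by at most $\alpha<\pi$. Thus $g_j=|g_j|e^{i\theta_j}\ne0$ with

$$\theta_0\le\theta_1\le\dots\le\theta_N=\theta_0+\alpha.$$

Any two of the numbers $\theta_j-\alpha j/N$, $0\le j<N$, differ by at most $\alpha$. So the terms of $\sum_{j=0}^{N-1}e^{-\gamma j/N}g_j$ are nonzero and lie in a sector of opening less than $\pi$. This proves (3.3).

*Step 3: a plane wave source.* Attach $m$ new columns on the left, with vertex weights 2 and vertical edge weights 1. Give weight $\varepsilon>0$ to all new horizontal edges. The matrix $R(\mu)$ of one new column has the eigenvectors $(\zeta_k^{\,j})_j$ and the eigenvalues

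$$\rho_k=2-\zeta_k-\zeta_k^{-1},\qquad\zeta_k=e^{(\gamma+2\pi ik)/N},\qquad0\le k<N.$$

In particular $R(-1)>0$. The enlarged grid is therefore admissible for small $\varepsilon$, and (3.3) applies to it.

For the enlarged grid, the left side of (3.3) is a polynomial in $\varepsilon$ whose coefficients are entire in $\gamma$. Expanding the inverse in a Neumann series, at points where $H$ and $R$ are invertible, shows that it equals

$$\varepsilon^m\,\Theta_m(\gamma)+O(\varepsilon^{m+1}),\qquad\Theta_m(\gamma)=f_n(-\gamma)^T\operatorname{adj}H\,(\operatorname{adj}R)^m e .$$

Here $R$ acts on column 1. Letting $\varepsilon\to0$, we see from Hurwitz's theorem that $\Theta_m$ has no isolated zero in $\Sigma$.

All $\zeta_k$ have the same modulus. For $\gamma\in\Sigma$, the point $\zeta_0$ is strictly closer in angle to the positive axis than the others. Since $|\rho_k|=|1-\zeta_k|^2/|\zeta_k|$, we get $|\rho_0|<|\rho_k|$ for $k\ne0$. From $e=N^{-1}\sum_kf_1(\gamma+2\pi ik)$ it follows that

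$$\frac{N(\operatorname{adj}R)^me}{\prod_{k\ne0}\rho_k^m}=f_1(\gamma)+\sum_{k\ne0}\Big(\frac{\rho_0}{\rho_k}\Big)^mf_1(\gamma+2\pi ik)\longrightarrow f_1(\gamma)$$

as $m\to\infty$, locally uniformly in $\Sigma$. A second application of Hurwitz's theorem proves the claim about $\Theta$. ∎

**Remark 3.4 (Role of the geometry).** Admissibility alone does not suffice. Consider the graph Laplacian on $\mathbb Z$ with edges of lengths 1 and 2. With $w=\mu+\mu^{-1}$ it has $H(\mu)=(2-w)(3+w)$. Thus $H(-1)=4>0$, although $H(e^\gamma)$ vanishes at a point of $\Omega$.

## 4. Application to the waveguide problem

### 4.1. Two uniqueness statements

**Theorem 4.1 (Uniqueness).** *Let $q$ be as in section 2.1 and assume (B). Let $u$ be a periodic weak solution of (2.1) in $S$. Then $u=0$ in each of the following cases:*

(a) *$\operatorname{Re}\gamma\ne0$, $\operatorname{Im}\gamma\notin2\pi\mathbb Z$ and $u\in H^1(S)$;*

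(b) *$|\operatorname{Im}\gamma|<\pi$, $u-u_0\in H^1(S)$, and $u_0$ vanishes for $x>x_+$ or for $x<x_-$.*

*Proof.* Condition (B) is preserved by the reflections $z\mapsto-z$ and $x\mapsto-x$. Moreover, multiplying $u$ by $e^{2\pi iz}$ shifts $\gamma$ by $-2\pi i$. So it suffices to show that $\mathrm I_\infty$ and $\mathrm{II}_\infty$ have no eigenvalues.

By Lemma 2.3, Theorem 3.3 and Lemma 2.2, they have no isolated eigenvalues. It remains to find, for each problem, one $\gamma$ that is not an eigenvalue. We use an estimate in the manner of Thomas [13].

The harmonics satisfy

$$u_k''+(\gamma+2\pi ik)^2u_k=-(qu)_k. \tag{4.1}$$

If $u_k\in H^1(\mathbb R)$, multiply by $\bar u_k$, integrate and take imaginary parts. Outside $[x_-,x_+]$ we have $(qu)_k=q_\pm u_k$, which contributes a real number. With norms in $L^2(x_-,x_+)$ we obtain

$$\big|\operatorname{Im}\big((\gamma+2\pi ik)^2\big)\big|\,\|u_k\|\le\|(qu)_k\|. \tag{4.2}$$

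For $\mathrm I_\infty$, take $\gamma=-\tau-i\pi$ with $\tau>0$. The factor in (4.2) is at least $2\pi\tau$ for every $k$.

For $\mathrm{II}_\infty$, take $\gamma=\tau>0$. The factor is at least $4\pi\tau$ for $k\ne0$. For $k=0$ we have $u_0(x_+)=u_0'(x_+)=0$, and hence

$$u_0(x)=-\frac1\tau\int_x^{x_+}\sin\big(\tau(s-x)\big)\,(qu)_0(s)\,ds .$$

In both cases $\|u\|_{L^2(S_0)}\le C\tau^{-1}\|u\|_{L^2(S_0)}$, with $C$ independent of $\tau$. For large $\tau$, therefore, $u$ vanishes in $S_0$. By (4.1) it then vanishes everywhere. ∎

### 4.2. The spectrum up to the Bragg frequency

For real $\alpha$, let

$$\mathcal A_\alpha=-\partial_x^2-(\partial_z+i\alpha)^2-\kappa^2$$

be the self-adjoint operator on periodic functions in $L^2(S)$. Put $\kappa_c=\max(\kappa_-,\kappa_+)$. For $|\alpha|\le\pi$, the essential spectrum of $\mathcal A_\alpha$ is $[\alpha^2-\kappa_c^2,\infty)$, by Weyl's theorem and separation of variables for a step profile.

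**Theorem 4.2 (Lower bound on the frequency).** *Let $\eta$ be as in section 1 and let $0<\omega\le\omega_B$, which holds in particular if $\omega\|\eta\|_\infty\le\pi$. Then every eigenvalue of (1.2) is congruent modulo $2\pi i$ to $i\alpha$ with $\alpha\in[-\pi,\pi]$. The case $|\alpha|=\pi$ requires $\omega=\omega_B$. If $|\alpha|<\pi$, then:*

(a) *the mode lies below the light line, that is, $|\alpha|>\kappa_c$;*

(b) *the eigenfunction $u$ is unique up to a factor;*

(c) *the power flux $\operatorname{Im}\int_S\bar v\,v_z$ of $v=e^{i\alpha z}u$ is nonzero and has the sign of $\alpha$.*

*Proof.* We may assume $|\operatorname{Im}\gamma|\le\pi$. By Theorem 4.1(a), $\gamma$ is real or purely imaginary. On the two sides of the guide,

$$u_0''+(\gamma^2+\kappa_\pm^2)u_0=0. \tag{4.3}$$

Suppose that $\gamma$ is real, or that $\gamma=i\alpha$ with $|\alpha|\le\kappa_c$ and $|\alpha|<\pi$. Then the coefficient in (4.3) is nonnegative on at least one side. Since $u_0$ is square integrable, it vanishes there, and Theorem 4.1(b) gives $u=0$. This proves the first assertion and (a).

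If $|\alpha|=\pi$, then $v$ is antiperiodic and its quotient in (1.3) equals $\omega^2$. Hence $\omega=\omega_B$.

The square integrable solutions of (4.3) on $x>x_+$ form a space of dimension at most one. By Theorem 4.1(b), the map $u\mapsto u_0|_{x>x_+}$ is injective on the eigenspace. This proves (b). The same argument applies to $q=\kappa^2+E$ for any $E\le0$, since this $q$ also satisfies (B). Thus all nonpositive eigenvalues of $\mathcal A_\alpha$ are simple when $|\alpha|<\pi$.

For (c), conjugation allows us to assume that the eigenvalue is $i\alpha_0$ with $\kappa_c<\alpha_0<\pi$. Let $E(\alpha)$ be the min–max value of $\mathcal A_\alpha$ whose index is such that $E(\alpha_0)=0$. It is continuous, and $E(\pi)\ge0$ by (B).

At every $\alpha\in[\alpha_0,\pi)$ with $E(\alpha)\le0$, the number $E(\alpha)$ is a simple isolated eigenvalue. Near such a point it extends holomorphically, as an eigenvalue, to complex $\alpha$ [9, Chapter VII]. Differentiating the quadratic form gives

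$$E'(\alpha_0)=2\,\|v\|_{L^2(S)}^{-2}\operatorname{Im}\int_S\bar v\,v_z .$$

Suppose $E'(\alpha_0)\le0$. Since $E(\pi)\ge E(\alpha_0)$, the minimum of $E$ over $[\alpha_0,\pi]$ is attained at some $\alpha_1<\pi$. There $E(\alpha_1)\le0$ and $E'(\alpha_1)=0$, also when $\alpha_1=\alpha_0$. Near $\alpha_1$, either $E$ is constant or

$$E(\alpha)=E(\alpha_1)+c(\alpha-\alpha_1)^p\big(1+O(\alpha-\alpha_1)\big),\qquad c>0,\quad p\ge2 .$$

In both cases $E(\alpha)$ is real and nonpositive at some nonreal $\alpha$ arbitrarily close to $\alpha_1$. In the second case, such points lie on a curve leaving $\alpha_1$ in the direction $e^{i\pi/p}$. This contradicts Theorem 4.1(a) for $\gamma=i\alpha$ and $q=\kappa^2+E(\alpha)$. ∎

Theorem 4.1(b) also applies when the structure is used as a diffraction grating. Let $\alpha$ be real with $|\alpha|<\min(\kappa_-,\kappa_+)$, and put $\beta_\pm=(\kappa_\pm^2-\alpha^2)^{1/2}$. The scattering problem asks for a periodic solution of the equation in (1.2), with $\gamma=i\alpha$, such that $u-u_0\in H^1(S)$ and

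$$u_0=e^{i\beta_-x}+c_re^{-i\beta_-x}\quad(x<x_-),\qquad u_0=c_te^{i\beta_+x}\quad(x>x_+).$$

**Corollary 4.3 (No total reflection).** *If $\omega\le\omega_B$ and $|\alpha|<\min(\kappa_-,\kappa_+)$, the scattering problem has exactly one solution, and $c_t\ne0$.*

*Proof.* Since $\kappa_\pm\le\pi$, we have $|\alpha|<\pi$. Consider a solution without the incident term. The quantity $\operatorname{Im}\int_0^1\bar u\,u_x\,dz$ does not depend on $x$, which gives $\beta_+|c_t|^2=-\beta_-|c_r|^2$. Hence $c_t=0$, and $u=0$ by Theorem 4.1(b).

The formulation (A.2) with $d=\infty$, $\mathcal K=\mathbb Z$ and $\sigma_{\pm,0}=-i\beta_\pm$ is Fredholm of index zero, so uniqueness implies existence. The solution with the incident term is nonzero. Theorem 4.1(b) therefore gives $c_t\ne0$. ∎

## 5. Examples

### 5.1. Onset of leaky modes

**Theorem 5.1 (Existence in $\Omega$).** *Suppose that $\kappa_c<\pi$, and that $\mathcal A_\pi$ is invertible and has an odd number of negative eigenvalues, counted with multiplicity. Then (1.2) has an eigenvalue $-\tau-i\pi$ with $\tau>0$.*

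*Proof.* On real antiperiodic functions, consider

$$L(\tau)=-\partial_x^2-(\partial_z-\tau)^2-\kappa^2,\qquad\tau\ge0.$$

The complexification of $L(0)$ is unitarily equivalent to $\mathcal A_\pi$. If $L(\tau)w=0$, then $u=e^{i\pi z}w$ solves (1.2) with $\gamma=-\tau-i\pi$.

Let $\kappa_0$ equal $\kappa_-$ for $x<x_-$ and $\kappa_+$ otherwise. Define $L_0(\tau)$ with $\kappa_0$ in place of $\kappa$. On the harmonic $e^{i\xi z}$, where $\xi$ is an odd multiple of $\pi$, it acts as

$$(-\partial_x^2-\kappa_0^2+\xi^2-\tau^2)+2i\tau\xi .$$

Hence $L_0(0)$ is positive definite, and for all $\tau\ge0$,

$$\|L_0(\tau)^{-1}\|\le1\big/\max\big(2\pi\tau,\ \pi^2-\kappa_c^2-\tau^2\big).$$

The function $V=\kappa^2-\kappa_0^2$ has bounded support in $S$. So $K(\tau)=VL_0(\tau)^{-1}$ is a compact operator on real $L^2(S)$. It is norm continuous in $\tau$ and tends to zero as $\tau\to\infty$.

We use the Leray–Schauder index formula [5, §8]. If $K$ is compact on a real Banach space and $I-K$ is invertible, its degree is $(-1)^\nu$, where $\nu$ is the total algebraic multiplicity of the eigenvalues of $K$ in $(1,\infty)$. The degree is constant along continuous paths of such operators.

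For large $\tau$ we have $\nu=0$. At $\tau=0$, the number $\nu$ is the same for $K(0)$ as for the self-adjoint operator $L_0(0)^{-1/2}VL_0(0)^{-1/2}$. By congruence of quadratic forms, it equals the number of negative eigenvalues of $L(0)$, which is odd. Hence $I-K(\tau)=L(\tau)L_0(\tau)^{-1}$ has a nontrivial kernel for some $\tau>0$. ∎

**Corollary 5.2 (Sharpness for a fixed waveguide).** *Suppose that $\omega_B\eta_\pm<\pi$ and that the minimizer in (1.3) is unique up to a factor. Then $\Omega$ contains no eigenvalue for $\omega\le\omega_B$, and contains one for every $\omega>\omega_B$ sufficiently close to $\omega_B$.*

*Proof.* At $\omega=\omega_B$, zero is a simple isolated eigenvalue at the bottom of the spectrum of $\mathcal A_\pi$. It decreases strictly with $\omega$, while the rest of the spectrum stays positive for nearby $\omega$. Apply Theorems 4.2 and 5.1. ∎

### 5.2. A rectangular grating

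**Theorem 5.3 (Sharpness of the constant $\pi$).** *Let $0<\eta_1<\eta_2$ and $\pi/\eta_2<\omega<\pi/\eta_1$. There is an $\ell>0$ such that, for all small $\varepsilon>0$, the waveguide*

$$\eta(x,z)=\begin{cases}\eta_2,&0<x<\ell+\varepsilon\operatorname{sign}(\cos2\pi z),\\ \eta_1,&\text{otherwise},\end{cases}$$

*has an eigenvalue in $\Omega$.*

*Proof.* Put $\kappa_j=\omega\eta_j$, so that $\kappa_1<\pi<\kappa_2$. First let $\varepsilon=0$. As $\ell$ runs through $(0,\infty)$, the lowest eigenvalue of $-\partial_x^2-\kappa^2$ on $\mathbb R$ moves continuously from $-\kappa_1^2$ to $-\kappa_2^2$. Choose $\ell$ so that it equals $-\pi^2$, and let $\psi>0$ be the normalized eigenfunction.

The antiperiodic operator $-\Delta-\kappa^2$ is then nonnegative, and zero is an isolated eigenvalue. Its kernel has the orthonormal basis

$$\sqrt2\,\psi(x)\cos\pi z,\qquad\sqrt2\,\psi(x)\sin\pi z.$$

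For $\varepsilon>0$, the coefficient changes only in the layer $|x-\ell|<\varepsilon$. By the trace inequality, the change of the quadratic form has norm $O(\varepsilon)$ on $H^1(S)$. Since $\int_0^1|\cos2\pi z|\,dz=2/\pi$, its matrix on the kernel is

$$\frac{2\varepsilon}{\pi}(\kappa_2^2-\kappa_1^2)\,\psi(\ell)^2\begin{bmatrix}-1&0\\0&1\end{bmatrix}+O(\varepsilon^2).$$

By first-order perturbation theory for forms [9], the two eigenvalues near zero agree with those of this matrix up to $O(\varepsilon^2)$. The rest of the spectrum stays above a positive constant. So $\mathcal A_\pi$ is invertible with exactly one negative eigenvalue, and Theorem 5.1 applies. ∎

**Remark 5.4 (Sharpness of Theorem 4.1(b)).** A uniform slab slightly wider than $\ell$ has a mode $\tilde\psi(x)e^{i\beta z}$ with $\pi<\beta<2\pi$. Then $u=\tilde\psi(x)e^{2\pi iz}$ solves (1.2) with $\gamma=i(\beta-2\pi)\in\Sigma$, and $u_0=0$. Hence the conclusion of Theorem 4.1(b) can also fail as soon as $\|\kappa\|_\infty>\pi$.

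## 6. Concluding remarks and outlook

Among all waveguides with indices in $[\eta_1,\eta_2]$, where $0<\eta_1<\eta_2$, the infimum of the frequencies at which $\Omega$ contains an eigenvalue is exactly $\pi/\eta_2$, and it is not attained. The range in which the approach of [8] can find modes therefore cannot be extended below this value by any choice of geometry, discretization or iteration. The benchmark of [8] has $\eta_2=\sqrt3$ and is run at $\omega=\pi$, above the bound $\pi/\sqrt3$.

The bound concerns the existence of eigenvalues and says nothing about the cost of computing them. The proof requires real coefficients and two space dimensions. We have not treated absorbing media or the three-dimensional Maxwell system. We also leave open which points of $\Omega$ can be eigenvalues when $\|\kappa\|_\infty$ has a prescribed value above $\pi$.

## Appendix A. Proof of Lemma 2.2

Let $\mathcal K=\mathbb Z$ for Problem I and $\mathcal K=\mathbb Z\setminus\{0\}$ for Problem II. For $k\in\mathcal K$ define, with the principal root,

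$$\sigma_{\pm,k}(\gamma)=\sqrt{-(\gamma+2\pi ik)^2-q_\pm}.$$

The radicand avoids $(-\infty,0]$. For $\gamma\in\Omega$ it is not real. For $\gamma\in\Sigma$ and $k\ne0$ it is real only if $\operatorname{Re}\gamma=0$, and then it exceeds $\pi^2-q_\pm\ge0$.

So $\sigma_{\pm,k}$ is holomorphic with positive real part. Since $\sigma_{\pm,k}/(2\pi|k|)\to1$ as $|k|\to\infty$, locally uniformly in $\gamma$, we have

$$c(1+|k|)\le\operatorname{Re}\sigma_{\pm,k}\le|\sigma_{\pm,k}|\le C(1+|k|) \tag{A.1}$$

on compact sets of parameters.

For $k\in\mathcal K$ and $x>x_+$, a solution must have the form

$$u_k(x)=u_k(x_+)\,\frac{\sinh\big(\sigma_{+,k}(x_++d-x)\big)}{\sinh(\sigma_{+,k}d)}.$$

For $d=\infty$ the quotient is replaced by $e^{-\sigma_{+,k}(x-x_+)}$. The left side is analogous. By (A.1), these formulas extend an $H^{1/2}$ trace to an $H^1$ function, as in [8, Appendix A].

For a region $U$, put

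$$b_U(\gamma;u,\phi)=\int_U\nabla(e^{\gamma z}u)\cdot\nabla(e^{-\gamma z}\bar\phi)-q\,u\bar\phi .$$

Matching the normal derivatives at $x_\pm$ shows that each problem is equivalent to

$$b_{S_0}(\gamma;u,\phi)+\sum_\pm\sum_{k\in\mathcal K}\sigma_{\pm,k}\coth(\sigma_{\pm,k}d)\,u_k(x_\pm)\overline{\phi_k(x_\pm)}=0\quad\text{for all }\phi, \tag{A.2}$$

where $\coth$ is read as 1 if $d=\infty$. The spaces are as follows.

* In Problem I, both $u$ and $\phi$ range over the periodic functions in $H^1(S_0)$.
* In Problem II, we impose in addition $u_0(x_+)=0$ and $\phi_0(x_-)=0$. Then $u_0'(x_+)=0$ is a natural boundary condition, and $u_0$ continues uniquely to the left by (4.1).

For $d=\infty$, the real part of the boundary sum is nonnegative when $\phi=u$. On the full periodic space, the form is thus the sum of a coercive form and a compact one, and it defines a Fredholm operator of index zero. Imposing one condition on $u$ and one on $\phi$ does not change the index.

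By (A.1), the operator for finite $d$ differs from the one for $d=\infty$ by a compact operator of norm $O(e^{-2cd})$, locally uniformly in $\gamma$. The analytic Fredholm theorem and Lemma 2.1 complete the proof. ∎

## Appendix B. Proof of Lemma 2.3

Let $I_h$ denote nodal interpolation and $\|\cdot\|_1$ the norm of $H^1(S_d)$. If $u$ and $\phi$ are piecewise linear, their second derivatives vanish on each triangle. The usual interpolation estimates then give

$$\big\|\nabla(I_h-1)(e^{\pm\gamma z}u)\big\|_{L^2}\le Ch\|u\|_1,\qquad\big|(I_h-1)(u\bar\phi)\big|\le Ch^2|\nabla u||\nabla\phi|, \tag{B.1}$$

locally uniformly in $\gamma$.

*Positivity.* Let $v$ be real, piecewise linear, antiperiodic and zero on the walls. Put $Q(v)=\int|\nabla v|^2-qv^2$ and $C_0=1+\|q\|_\infty$. By (B) we have $Q(v)\ge0$, and so

$$Q(v)+h\|v\|_{L^2}^2\ge\frac h{C_0}\big(Q(v)+C_0\|v\|_{L^2}^2\big)\ge\frac h{C_0}\|v\|_1^2 .$$

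The stiffness matrix of the triangulation is the five-point matrix. Therefore (B.1) gives

$$v^TH(-1)v=\int|\nabla v|^2-\int(q-h)I_h(v^2)\ge\Big(\frac h{C_0}-Ch^2\Big)\|v\|_1^2 .$$

This proves (a).

*The continuous operators.* Let $x_L<x_R$ be the positions of the walls. Let $Y$ be the space of periodic $H^1$ functions that vanish on them, with inner product $\int\nabla u\cdot\nabla\bar\phi$. Problem $\mathrm I_d$ reads $b_{S_d}(\gamma;u,\phi)=0$ with trial and test space $Y$.

Problem $\mathrm{II}_d$ is the same equation with trial and test functions

$$u=u^\circ+c\,(x_R-x),\qquad\phi=\phi^\circ+c'(x_L-x),\qquad u^\circ,\phi^\circ\in Y,\quad c,c'\in\mathbb C .$$

Indeed, the additional test function imposes $u_0'(x_R)=0$. Together with $u_0(x_R)=0$, this means that $u_0=0$ for $x>x_+$. For these functions,

$$\int\nabla u\cdot\nabla\bar\phi=\int\nabla u^\circ\cdot\nabla\overline{\phi^\circ}+(x_R-x_L)\,c\,\overline{c'},$$

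which we take as the inner product of $Y\oplus\mathbb C$.

On $Y$ or $Y\oplus\mathbb C$, respectively, the form $b_{S_d}$ is thus represented by $I+F(\gamma)$. By Rellich's theorem, $F$ is a quadratic polynomial with compact coefficients.

*The discrete operators.* On the finite element subspace, define

$$b_h(\gamma;u,\phi)=\int\nabla I_h(e^{\gamma z}u)\cdot\nabla I_h(e^{-\gamma z}\bar\phi)-\int(q-h)I_h(u\bar\phi).$$

Represent it by $I+F_h(\gamma)$, and extend $F_h$ by zero on the orthogonal complement. Let $P_h$ be the orthogonal projection onto the subspace. By (B.1), $\|F_h-P_hFP_h\|\le Ch$. Since $P_h\to I$ strongly and the coefficients of $F$ are compact, $F_h\to F$ in norm, locally uniformly in $\gamma$.

As coordinates, use the interior nodal values of $e^{\gamma z}u$ and of $e^{-\gamma z}\bar\phi$. For Problem II, add the value of $u$ on the left wall and the value of $\bar\phi$ on the right wall. The matrix of $b_h$ is then

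$$H(e^\gamma)\quad\text{for Problem I},\qquad\begin{bmatrix}H(e^\gamma)&-f_1(\gamma)\\-f_n(-\gamma)^T&0\end{bmatrix}\quad\text{for Problem II}.$$

The determinant of the second matrix is $-\Theta(\gamma)$. So the eigenvalues of $I+F_h$ are the zeros of $\det H(e^\gamma)$ or of $\Theta$, respectively. Parts (b) and (c) follow from Lemma 2.1. ∎
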